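# A dynamic programming algorithm with capacity exponent 1+ε for local access network expansion with step costs or bounded integer unit cable costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local access telecommunication network expansion problem asks for the cheapest combination of concentrators and additional cable in a tree with $n$ edges. Flippo, Kolen, Koster and van de Leensel solved it in $O(nB^2)$ time, where $B$ bounds the concentrator capacity, and showed that an earlier attempt at linear dependence on $B$ was incorrect. We prove that, for every fixed $0<\varepsilon<1$, the problem can be solved exactly in time $(nq|\Lambda|)^{O(1/\varepsilon)}B^{1+\varepsilon}$ if each cable cost is piecewise linear with at most $q$ pieces. Here $\Lambda$ is the set of sums of slopes along paths. It has one element for step costs, and at most $2nC+1$ elements for integer slopes of absolute value at most $C$. Fixed charges and concentrator costs are arbitrary.

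The result follows from a general theorem. Any recursion of $N$ steps that builds tables on $\{0,\dots,B\}$ from single entries by minima, $(\min,+)$-convolutions and restrictions to intervals can be evaluated in $O(N^dB^{1+1/d}\log^{d+1}B)$ time, for every fixed $d\ge2$. We also show that removing the dependence on $|\Lambda|$ would give a $2^{(1+\varepsilon)m}$ algorithm for weighted Max-3-Cut on $m$ vertices, up to polynomial factors.

*Keywords:* Dynamic programming; Telecommunication networks; Min-plus convolution; Knapsack problems

## 1. Introduction

A local access network is a tree that carries the traffic of its users to a switching center. When demand outgrows the installed cables, the planner can add cable or place concentrators that take traffic off the tree. The resulting optimization problem is NP-hard, and its exact dynamic programming algorithms are pseudo-polynomial in the concentrator capacity $B$. Capacities are counted in circuits and can far exceed the number of nodes: the industrial network solved in [8] has 41 nodes and $B$ up to 43,212. The exponent of $B$ is therefore a basic question about the problem.

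The expansion problem, LATNEP for short, was introduced by Balakrishnan et al. [2]. Flippo et al. [8] gave a bottom-up algorithm with running time $O(nB^2)$ for all decomposable costs. For the tree knapsack problem, the left-to-right method of Johnson and Niemi [9] replaces $B^2$ by $B$. Cho and Shaw obtained the same saving for networks without existing cable, and proposed to extend it to LATNEP with fixed charge costs. Flippo et al. showed that this extension fails, and they closed their paper by proposing to combine the bottom-up and left-to-right approaches. For a single concentrator, Shaw et al. [14] report a bound proportional to $B$ times the largest existing cable capacity, which is again quadratic in the worst case.

Later work identified the source of the quadratic term as the $(\min,+)$-convolution of two tables; see Cygan et al. [6]. Alman and Vassilevska Williams [1] recently brought its exponent slightly below 2 for polynomially bounded integers. Chi et al. [5] obtain exponent $3/2$ for monotone tables with integer values of size $O(B)$. Kumabe et al. [10] avoid convolutions, and get linear dependence on $B$, for tree knapsack problems constrained by an automaton. Their method has one global capacity, whereas LATNEP compares the load of every cable with a threshold of its own. We know of no earlier algorithm that is polynomial in $n$ and has an exponent of $B$ close to 1, even for hard cable capacities without variable costs.

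In this paper we reach exponent $1+\varepsilon$ for every $\varepsilon>0$. If each cable cost has at most $q$ linear pieces, and $\Lambda$ is the set of sums of their slopes along paths, then for every fixed integer $d\ge2$ we solve LATNEP in time
$$O\big(n^2\,(nq|\Lambda|)^d\,B^{1+1/d}\log^{d+1}B\big).$$
The factor in front is polynomial in $n$ and $q$ for step costs. It is also polynomial for the fixed charge model of [2,8] when unit cable costs are polynomially bounded integers, or when the tree has logarithmic depth. The algorithm is deterministic and exact, allows backfeed, and puts no restriction on fixed charges or concentrator costs. In this setting the exponent of $B$ cannot be smaller than 1. The theorem behind the result applies to every recursion made of minima, convolutions and interval restrictions, so it also covers knapsack problems with nested capacities and acyclic dynamic programs with a budget.

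The algorithm stores good combinations of up to $d$ table entries. It recovers combinations of $d+1$ entries from their projections, using the Loomis–Whitney inequality [11] in the algorithmic form due to Ngo et al. [13]. That parts of a lexicographically first optimal solution are again optimal is a familiar principle, used for instance in the witness propagation of Deng et al. [7]. Cable thresholds destroy this property. Our main step is a notion of local optimality that survives them.

Section 2 describes the problem. Section 3 defines the subproblems and derives the relations between them. Section 4 gives the algorithm and the main theorems. Section 5 examines the dependence on $|\Lambda|$, and Section 6 concludes.

## 2. Problem description

We use the model of [8]. Let $T=(V,E)$ be a tree with $V=\{0,\dots,n\}$ and root $0$, let $B\ge2$, and let each node $v$ have an integer demand $0\le r_v\le B$. All intervals below are intervals of integers.

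A *plan* lets every node *home* on some node. The root homes on itself, and if $u$ homes on $w$, then so does every node on the path from $u$ to $w$. A plan is thus a partition of $T$ into connected clusters, each with a concentrator at one of its nodes. Let $k_w$ be the total demand homing on $w$, and let $\ell_e$ be the total demand that crosses edge $e$ on the way to its home. LATNEP is the problem
$$\min\ \sum_{w\in V}K_w(k_w)+\sum_{e\in E}L_e(\ell_e)\qquad\text{over all plans with }k_w\le B\text{ for all }w.\tag{1}$$
Costs of positive loads may be $+\infty$. By subtracting constants we assume $K_w(0)=L_e(0)=0$.

The functions $K_w$ are arbitrary. Each $L_e$ is given by at most $q$ *pieces*. These are disjoint intervals $J\subseteq[0,B]$ with $L_e(\ell)=F_J+c_J\ell$ on $J$, and $L_e=\infty$ outside the pieces. No monotonicity or convexity is assumed. The fixed charge model, with existing capacity $b_e$ and $F_e,c_e\ge0$, is the two-piece case
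$$L_e(\ell)=\begin{cases}0&\text{if }\ell\le b_e,\\ F_e+c_e(\ell-b_e)&\text{if }\ell>b_e.\end{cases}\tag{2}$$

Let $\Lambda$ be the set of all numbers obtained by taking a path of $T$, possibly without edges, and adding one slope $c_J$ from each of its edges. The following bounds are immediate.

1. Step costs give $|\Lambda|=1$. This covers hard capacities, modular cable sizes and pure fixed charges.
2. Integer slopes of absolute value at most $C$ give $|\Lambda|\le2nC+1$.
3. Real slopes taking at most $p$ distinct values give $|\Lambda|\le(n+1)^p$.
4. If no path has more than $p$ edges with several pieces, then $|\Lambda|\le(n+1)^2q^p$, for arbitrary real slopes.

As in [8], an arithmetic operation or comparison takes one unit of time. So does looking up a value $K_w(k)$.

## 3. Parametrizations by tuples of table entries

### 3.1. Defining convolution programs

A *program* is a sequence of steps $s=1,\dots,N$. Step $s$ has a nonempty interval $I_s\subseteq[0,B]$ and defines a table $f_s:\mathbb Z\to\mathbb R\cup\{\infty\}$ that is infinite outside $I_s$. On $I_s$ the table is given in one of three ways, where $s',s''<s$ are earlier steps, not necessarily distinct.

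- *Point:* $I_s$ is a single integer, at which $f_s$ has a given finite value.
- *Choice:* $f_s(x)=\min\{f_{s'}(x),f_{s''}(x)\}$.
- *Merge:* $f_s(x)=\min_y\{f_{s'}(y)+f_{s''}(x-y)\}$.

To *evaluate* a program is to compute all its tables, with a minimizer for every finite entry. Direct evaluation takes $O(NB^2)$ time.

**Proposition 3.1.** *LATNEP can be solved by evaluating $O(n^2)$ programs of $N=O(nq|\Lambda|)$ steps each, with $O(B+N\log N)$ additional work per program.*

**Proof.** Let $T_v$ consist of $v$ and its descendants. Let $G(v)$ be the least cost of partitioning $T_v$ into clusters with concentrators, where for $v=0$ the root must home on itself. Then $G(0)$ is the value of (1). We compute $G(v)$ after the values of all proper descendants of $v$, trying every possible home $w\in T_v$ of $v$. For $v=0$ we try only $w=0$.

Fix $v$ and $w$, and root $T_v$ at $w$. Let $S_u$ be the subtree of $u$ in this rooting. Let $g_u(x)$ be the least cost incurred inside $S_u$, leaving out $K_w$, given that $u$ homes on $w$ and that the nodes of $S_u$ homing on $w$ have total demand $x\le B$. The best cost with home $w$ is $\min_x\{g_w(x)+K_w(x)\}$.

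Let $u'$ be a child of $u$ in this rooting, and let $e=\{u,u'\}$. If $u'$ lies on the path from $v$ to $w$, it must home on $w$. Otherwise $S_{u'}=T_{u'}$, and we may also leave $e$ unused and serve $T_{u'}$ separately at cost $G(u')$. So put $h_{u'}(x)=g_{u'}(x)+L_e(x)$, and in the second case lower $h_{u'}(0)$ to $G(u')$ if that is smaller. Then $g_u$ is the convolution of the tables $h_{u'}$ of the children of $u$, shifted by $r_u$ and restricted to $[0,B]$.

It remains to express the addition of $L_e$. Let $\Lambda_u\subseteq\Lambda$ be the set of slope sums of the path from $u$ to $w$. For $\lambda\in\Lambda_u$ put
$$g_u^\lambda(x)=g_u(x)+\lambda x,\qquad h_{u'}^\lambda(x)=h_{u'}(x)+\lambda x.$$
The table $g_u^\lambda$ is obtained by merging the tables $h_{u'}^\lambda$ with a point of value $\lambda r_u$ at $r_u$. On a piece $J$ of $L_e$ we have
$$g_{u'}(x)+L_e(x)+\lambda x=g_{u'}^{\lambda+c_J}(x)+F_J,$$
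and $\lambda+c_J\in\Lambda_{u'}$. The right-hand side, restricted to $J$, is a merge with a point of value $F_J$ at $0$. Hence $h_{u'}^\lambda$ takes $O(q)$ points, merges and choices.

The program has $O(nq|\Lambda|)$ steps and ends with $g_w^0=g_w$. The sets $\Lambda_u$ are generated from $w$ outwards, with duplicates removed by sorting. An optimal plan is found by tracing the stored minimizers. □

### 3.2. Defining stable tuples

Fix a program. An *entry* is a pair $(s,x)$ with $f_s(x)<\infty$. Its *load* is $x$ and its *value* is $f_s(x)$. Its *slack* is
$$\sigma(s,x)=\min\{x-\min I_s,\ \max I_s-x\}.$$

We need a consistent way to break ties. By induction on $s$, we give the entries of step $s$ distinct *ranks* $\rho(s,x)$. Unless $s$ is a point, we also give each entry an *expansion*.

- The entry of a point has rank 1.
- For a choice, $(s,x)$ is of the *first kind* if $f_{s'}(x)\le f_{s''}(x)$, and its expansion is then $(s',x)$. Otherwise it is of the *second kind*, with expansion $(s'',x)$. Entries of the first kind are ranked before those of the second. Within each kind, entries are ranked in the order of their expansions.
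- For a merge, consider the pairs $((s',y),(s'',x-y))$ of total value $f_s(x)$. The expansion of $(s,x)$ is the one whose pair of ranks is lexicographically least. The entries of $s$ are ranked in the lexicographic order of the rank pairs of their expansions.

A *tuple* is a nonempty sequence of entries $X=((s_1,x_1),\dots,(s_j,x_j))$. Its *type* is $(s_1,\dots,s_j)$, in which steps may repeat. Its load is $\sum_i x_i$, and its value is $\operatorname{val}(X)=\sum_i f_{s_i}(x_i)$. Its *key* is
$$\big(\operatorname{val}(X),\rho(s_1,x_1),\dots,\rho(s_j,x_j)\big).$$
For tuples of the same type we write $Y\prec X$ if $Y$ has the lexicographically smaller key. This is a total order.

Without interval restrictions, any collection of disjoint parts of an optimal solution would be a cheapest tuple of its type and load. With them this is false, because moving load between the parts may push an intermediate sum out of its interval. We therefore compare a tuple only with nearby ones.

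A tuple $Y$ with loads $y_i$ is a *variation* of $X$ if it has the same type and the same total load, and
$$\Big|\sum_{i\in A}(y_i-x_i)\Big|\le\max_{i\in A}\sigma(s_i,x_i)\qquad\text{for every nonempty }A\subseteq\{1,\dots,j\}.\tag{3}$$
We call $X$ *stable* if it has no variation $Y\prec X$. Every tuple of length one is stable.

### 3.3. Relations between stable tuples

The next two propositions show that stability is preserved when a tuple is taken apart.

**Proposition 3.2.** *Deleting an entry from a stable tuple of length at least two leaves a stable tuple.*

**Proof.** Suppose the shorter tuple has a variation that precedes it. Put the deleted entry back into both, unchanged. Its load difference is zero, so (3) still holds. Both values increase by the same amount, and the same rank is inserted at the same place in both keys. This gives a variation that precedes the original tuple, a contradiction. □

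**Proposition 3.3.** *Let $X$ be stable, let $(s_i,x_i)$ be an entry of $X$ of maximum slack, and suppose that $s_i$ is not a point. Then the tuple $X^+$ obtained by replacing this entry by its expansion is stable.*

**Proof.** Suppose that $Z\prec X^+$ is a variation of $X^+$. Let $y_i$ be the total load of the one or two entries of $Z$ that stand in the place of the expansion. For $h\ne i$, let $y_h$ be the load of the entry of $Z$ that corresponds to $(s_h,x_h)$. Put $\Delta_h=y_h-x_h$ and $\sigma_h=\sigma(s_h,x_h)$ for all $h$. Then $\sum_h\Delta_h=0$.

We verify (3) for these loads. If $i\notin A$, the inequality is one of those satisfied by $Z$. If $A$ contains all positions, its left-hand side is zero. Otherwise $i\in A$ and the complement of $A$ is a nonempty set avoiding $i$, so
$$\Big|\sum_{h\in A}\Delta_h\Big|=\Big|\sum_{h\notin A}\Delta_h\Big|\le\max_{h\notin A}\sigma_h\le\sigma_i=\max_{h\in A}\sigma_h .$$

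In particular $|\Delta_i|\le\sigma_i$, so $y_i\in I_{s_i}$. By the definition of step $s_i$, the number $f_{s_i}(y_i)$ is at most the total value of the corresponding entries of $Z$. Thus $Y=((s_h,y_h))_h$ is a tuple, it is a variation of $X$, and
$$\operatorname{val}(Y)\le\operatorname{val}(Z)\le\operatorname{val}(X^+)=\operatorname{val}(X).$$
Since $X$ is stable, equality holds throughout. We show that the ranks give $Y\prec X$, which is a contradiction. Let $Y^+$ be obtained by expanding position $i$ of $Y$.

Suppose $s_i$ is a merge. The two entries of $Z$ have total value $f_{s_i}(y_i)$, so their rank pair is no smaller than that of the expansion of $(s_i,y_i)$. Hence $Y^+\preceq Z\prec X^+$. Entries of $s_i$ are ranked in the order of their expansions, so $Y\prec X$.

Suppose $s_i$ is a choice. If $(s_i,x_i)$ and $(s_i,y_i)$ are of the same kind, then $Y^+=Z\prec X^+$, and again $Y\prec X$. This always happens when $(s_i,x_i)$ is of the first kind, because then $f_{s_i}(y_i)=f_{s_i'}(y_i)$. In the remaining case $(s_i,x_i)$ is of the second kind and $(s_i,y_i)$ is of the first, so $\rho(s_i,y_i)<\rho(s_i,x_i)$. As $Z\prec X^+$ and their values are equal, the first $i-1$ ranks of $Y$ are lexicographically no larger than those of $X$. Hence $Y\prec X$. □

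From now on fix an integer $d\ge2$, and put
$$\gamma=2+2d\log_2(B+1),\qquad M=\gamma^d(dB+1).$$

**Proposition 3.4.** *The tuples of any type of length at most $d$ can be divided into at most $M$ classes, determined by the loads of their entries, such that every stable tuple is the least member of its class.*

**Proof.** Define $u_0=0$ and $u_{p+1}=u_p+\lfloor u_p/d\rfloor+1$. Then $u_{p+1}+1\ge(1+1/d)(u_p+1)$, and so $u_p+1\ge2^{p/d}$.

Split $I_s$ into its lower and upper half. Split each half into *cells* according to the index $p$ with $u_p\le\sigma(s,x)<u_{p+1}$. There are at most $\gamma$ cells, and loads $x,y$ in the same cell satisfy
$$|y-x|\le\lfloor u_p/d\rfloor\le\sigma(s,x)/d.$$

Put two tuples in the same class if they have the same total load and lie in the same cell in every position. There are at most $M$ classes. Since $|A|\le d$ in (3), every tuple in the class of $X$ is a variation of $X$. A stable tuple is therefore the least member of its class. □

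Expanding a tuple of length $d$ may give one of length $d+1$. Such tuples will be recovered from their projections. The tool is the Loomis–Whitney join [11,13], for which we include a short proof. For $x=(x_0,\dots,x_d)$, let $x_{-i}$ be $x$ without coordinate $i$.

**Proposition 3.5.** *Let $W_0,\dots,W_d\subseteq\mathbb Z^d$ have at most $M$ elements each. In $O(M^{1+1/d})$ time one can list a set of vectors that contains every $x\in\mathbb Z^{d+1}$ with $x_{-i}\in W_i$ for all $i$. Each listed vector has $x_{-0}\in W_0$, and $x_{-i}\in W_i$ for some $i\ge1$.*

**Proof.** By a line we mean a line parallel to a coordinate axis. Let $P\subseteq\mathbb Z^d$ be finite and nonempty, and suppose that every line meeting $P$ contains more than $D$ of its points. Then $|P|>D^d$. This follows by induction on the dimension: a line in the last direction meets more than $D$ nonempty slices of $P$, and each slice has the same property in one dimension less.

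Hence every nonempty subset of $W_0$ has a line containing at least one and at most $M^{1/d}$ of its points. Starting from $W_0$, repeatedly choose such a line, remove the remaining points on it, and store them with that line. No line is chosen twice. Sorting the points by line, and keeping a counter for each line and a queue of eligible lines, does this in $O(M\log M)$ time.

Now take each $i\ge1$ and each $y\in W_i$. The coordinates of $y$ other than $y_0$ specify a line in direction $i$. For every point $z$ stored with that line, list $(y_0,z)$. At most $dM^{1+1/d}$ vectors are listed, and each has the stated form. If $x_{-i}\in W_i$ for all $i$, then $x_{-0}$ was stored with a line of some direction $i$, and $y=x_{-i}$ produces $x$. □

## 4. An algorithm with capacity exponent $1+1/d$

For each type $\tau$ of length at most $d$, the algorithm computes a list $W(\tau)$ of tuples of that type. Lists are computed recursively when first needed, and then stored.

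To *contract* a tuple at position $i$ is to replace the one or two entries that stand for the arguments of $s_i$ by $(s_i,x)$, where $x$ is their total load. If $x\notin I_{s_i}$, the result is discarded.

**ALGORITHM FOR $W(\tau)$, where $\tau=(s_1,\dots,s_j)$**

**Case $j=1$.** Write $s=s_1$.

1. If $s$ is a point, take its entry.
2. If $s$ is a choice, obtain its entries and their expansions from $W(s')$ and $W(s'')$.
3. If $s$ is a merge, then for each $x\in I_s$ take the least tuple of load $x$ in $W(s',s'')$ as the expansion of $(s,x)$, and its value as $f_s(x)$. If there is none, set $f_s(x)=\infty$.
4. Assign the ranks by sorting, and return all entries of $s$.

**Case $2\le j\le d$.** Compute $W(s_1),\dots,W(s_j)$. For every position $i$, generate *candidates* as follows.

1. If $s_i$ is a point, delete position $i$ from $\tau$. Insert the entry of $s_i$ into each tuple in the list of the resulting type.
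2. If $s_i$ is a choice, form two types by replacing position $i$ with $s_i'$ and with $s_i''$. Contract each tuple in their lists.
3. If $s_i$ is a merge, form the type $\tau^+$ by replacing position $i$ with $s_i',s_i''$.
   - If $j<d$, contract each tuple in $W(\tau^+)$.
   - If $j=d$, apply Proposition 3.5 to the load vectors in the lists of the $d+1$ types obtained by deleting one position of $\tau^+$. Contract each listed tuple.

Return the least candidate of each class that contains a candidate.

The lists may contain tuples that are not stable. The next theorem shows that no stable tuple is lost, which is all we need.

**Theorem 4.1.** *The recursion terminates and computes all tables, ranks and expansions correctly. Each list $W(\tau)$ consists of at most $M$ tuples of type $\tau$ and contains all stable ones.*

**Proof.** Give the type $(s_1,\dots,s_j)$ the weight $\sum_i3^{s_i}$. Since $3^{s'}+3^{s''}<3^s$, every recursive call is to a type of smaller weight. We use induction on the weight.

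Let $j=1$. Points and choices are immediate. For a merge, the expansion of $(s,x)$ is the least of all tuples of type $(s',s'')$ and load $x$. It is therefore stable, belongs to $W(s',s'')$, and is selected. If $x\in I_s$ and $f_s(x)=\infty$, no such tuple exists. The returned list has at most $B+1\le M$ members.

Let $j\ge2$. Every coordinate of a vector listed by Proposition 3.5 comes from an input list, so the vector describes a tuple of type $\tau^+$. A contraction that is not discarded produces an entry. Hence every candidate is a tuple of type $\tau$, and its key can be read from tables already computed. At most $M$ candidates are returned.

Let $X$ be a stable tuple of type $\tau$, and let $i$ be a position of maximum slack. We show that position $i$ generates $X$.

If $s_i$ is a point, deleting it leaves a stable tuple by Proposition 3.2. That tuple is in its list, so $X$ is a candidate.

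Otherwise $X^+$ is stable by Proposition 3.3. If $X^+$ has length at most $d$, it is in its list. If it has length $d+1$, then all $d+1$ tuples obtained by deleting one entry are stable by Proposition 3.2. They are in their lists, so Proposition 3.5 lists $X^+$. In both cases contraction gives the candidate $X$.

By Proposition 3.4, $X$ is the least member of its class, so it is returned. □

**Theorem 4.2.** *For every fixed integer $d\ge2$, a program with $N$ steps and arbitrary real point values can be evaluated deterministically in $O(N^dB^{1+1/d}\log^{d+1}B)$ time and $O(N^dB\log^dB)$ space.*

**Proof.** Compute $W(s)$ for every step $s$. There are $O(N^d)$ types of length at most $d$. Apart from recursive calls, a type of length one takes $O(M\log M)$ time. A longer type generates its candidates in $O(M^{1+1/d})$ time, by Theorem 4.1 and Proposition 3.5.

We tabulate the cell of every load in every step. Each candidate can then be compared in constant time with the current best of its class, which is kept in an array of size $O(M)$. The bounds follow from $M=O(B\log^dB)$. □

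Together with Proposition 3.1, this gives the main result.

**Theorem 4.3.** *Suppose that every cable cost has at most $q$ linear pieces, and let $\Lambda$ be the set of slope sums along paths. For every fixed integer $d\ge2$ and arbitrary concentrator costs, an optimal solution of LATNEP can be found in time*
$$O\big(n^2(nq|\Lambda|)^dB^{1+1/d}\log^{d+1}B\big).$$
*In particular, for every fixed $0<\varepsilon<1$, the time is $(nq)^{O(1/\varepsilon)}B^{1+\varepsilon}$ for step costs. It is $(nC)^{O(1/\varepsilon)}B^{1+\varepsilon}$ for the fixed charge model (2) with arbitrary $F_e$ and integer $c_e\le C$, where $C\ge1$.*

The exponent of $B$ cannot be less than 1 in this setting. Take a star with $r_0=0$, leaf demands $1,2,\dots,2^{n-1}$ and $B=2^n-1$, and let all costs other than $K_0$ vanish. The optimum is $\min_k K_0(k)$, and finding it requires $B$ lookups, although $n=\log_2(B+1)$.

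The constant hidden in Theorem 4.2 is $d^{O(d)}$. For $\log_2B\le N\le B^{1/4}$, the choice $d=\lceil\sqrt{\log B/\log N}\,\rceil$ therefore gives time $B\cdot2^{O(\sqrt{\log N\log B})}$. Since a short program can be padded, LATNEP takes $B^{1+o(1)}$ time whenever $nq|\Lambda|=B^{o(1)}$.

Theorem 4.2 does not require the recursion to be a tree. We record two consequences beyond LATNEP.

**Corollary 4.4.** *For every fixed $d\ge2$, the following problems can be solved in $O(S^dB^{1+1/d}\log^{d+1}B)$ time, for nonnegative integer weights and arbitrary real costs.*

*(i) The knapsack problem with $S$ items and capacity $B$, with lower and upper bounds on the weight selected from each set of a laminar family.*

*(ii) Finding a cheapest derivation of each total weight up to $B$ in an acyclic system of rules of total size $S$. Here a rule has a weight and a cost, and replaces a state by a possibly empty list of earlier states.*

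**Proof.** In (i), an item is a choice between two points. A laminar family has $O(S)$ distinct sets. Each is represented by merging its maximal proper subsets in the family and its remaining items, and restricting the result to its interval. In (ii), a rule is a point merged with the tables of the listed states, and a state is a choice among its rules. Both programs have $O(S)$ steps. □

Part (ii) includes tree knapsack problems constrained by an automaton with polynomially many transition rules. In that regime the bound of [10] is $n^{O(\log n)}B$.

## 5. The role of the slopes

We now show that the fixed charge model (2) can encode much more when its unit costs are large. Fix an integer $t$, let $m$ be a multiple of $t$, and put $R=2^{m/t}$. In this section constant factors may depend on $t$, but exponents do not.

Identify the subsets of an $m$-element set with the integers $0\le x<2^m$. Let $x_0,\dots,x_{t-1}$ be the digits of $x$ in base $R$, least significant first. Call $\varphi$ *pairwise* if
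$$\varphi(x)=\sum_{i,j}\varphi_{ij}(x_i,x_j)$$
for given integer tables $\varphi_{ij}$. Let $U\ge2$ bound the absolute values in these tables. For example, the total weight of the edges inside a vertex set of a graph is pairwise.

### 5.1. A counter machine

A *machine* is a sequence of stages. Each stage has a finite set of *moves*, and it is specified which moves may follow which. A *run* takes one move in each stage. A move adds a nonnegative integer to a counter that starts at zero. It costs $F+cy$, where $y$ is the new counter value and the integers $F,c$ depend on the move.

The next construction reads the digits of the counter through these linear costs. It adapts the recursive parametric shortest path constructions of Carstensen [4] and Mulmuley and Shah [12], and reuses a register in the manner of Ben-Or and Cleve [3].

**Proposition 5.1.** *For every pairwise $\varphi$ there is a machine whose counter stays below $2^m$, and whose cheapest run ending with counter $x$ costs $\varphi(x)$, for all $0\le x<2^m$. The number of stages depends only on $t$. Each stage has $O(R^2)$ moves, and all coefficients have $O(m+\log U)$ bits.*

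**Proof.** Put $y_j=x\bmod R^j$. The first $t$ stages build $x$. For $j=0,\dots,t-1$, a stage chooses $x_j$ and adds $R^jx_j$, which leaves the counter at $y_{j+1}$. Later stages do not change the counter. They maintain an integer register $a$, whose value is part of the identity of a move.

For $0\le u<R$ let
$$p_j(u)=R^ju(u+1)-u(2y_{j+1}+1).$$
Since $p_j(u)-p_j(u-1)=2R^ju-2y_{j+1}-1$, this integer function has its unique minimum at $u=x_j$.

With positive integers $\omega_0,\dots,\omega_{t-1}$ to be chosen later, define the following routines for $j<t$ and $\theta=\pm1$.

- $\mathrm{MUL}_t(c)$ is one stage of cost $cax$.
- $\mathrm{STEP}_j(\theta,c)$ first runs $\mathrm{MUL}_{j+1}(c+2\theta\omega_j)$. It then *guesses* a digit $u$, pays $-caR^ju+\omega_j(R^ju(u+1)-u)$, and replaces $a$ by $a+\theta u$. Finally it runs $\mathrm{MUL}_{j+1}(-2\theta\omega_j)$.
- $\mathrm{MUL}_j(c)$ runs $\mathrm{STEP}_j(1,c)$ and then $\mathrm{STEP}_j(-1,0)$.

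For each pair $(i,j)$ in turn, the machine sets $a=0$ and runs $\mathrm{STEP}_i(1,0)$ followed by $\mathrm{STEP}_j(1,0)$. At the guess made by the latter call itself, it also pays the *table charge* $\varphi_{ij}(a,u)$. Here $a$ is the value before the guess, and the charge is zero if $a$ is not a digit. Always $|a|=O(R)$, so each stage has $O(R^2)$ moves.

The guess made by $\mathrm{STEP}_j$ has *level* $j$, and it is *right* if $u=x_j$. We refund $\omega_jp_j(x_j)$ for each guess of level $j$. The number of these guesses is the same in every run, and $p_j(x_j)$ is affine in $y_{j+1}$ once $x_j$ is chosen. So the refunds can all be paid in the stage that builds $x_j$.

Net of refunds and table charges, downward induction on $j$ gives two facts.

- If all guesses within $\mathrm{MUL}_j(c)$ are right, it costs $cay_j$ and restores $a$.
- If all guesses of level above $j$ within $\mathrm{STEP}_j(\theta,c)$ are right, it changes $a$ to $a+\theta u$ and costs
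$$ca(y_{j+1}-R^ju)+\omega_j\big(p_j(u)-p_j(x_j)\big).\tag{4}$$

Indeed, the two calls of $\mathrm{MUL}_{j+1}$ contribute $cay_{j+1}-2\omega_juy_{j+1}$, which yields (4). With $u=x_j$, expression (4) equals $cay_j$, which yields the first fact at level $j$. A run with only right guesses therefore costs $\varphi(x)$.

Now let $j$ be the highest level of a wrong guess in some run. Every execution of $\mathrm{STEP}_j$ obeys (4). Its last term is nonnegative, and in at least one execution it is at least $\omega_j$. The parameter $c$ of a call of level at most $j$ satisfies $|c|\le2\sum_{i<j}\omega_i$. Outermost calls of level above $j$ have net cost zero. The only other costs are table charges and guesses of level below $j$. Hence the run costs at least
$$\omega_j-O\Big(U+R\,2^m\sum_{i<j}\omega_i\Big).$$
Choosing $\omega_0,\omega_1,\dots$ in this order, with $O(m+\log U)$ bits each, makes this exceed $t^2U\ge\varphi(x)$. □

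### 5.2. The network

Call an instance of LATNEP a *fixed charge instance* if its cable costs have the form (2), each node has one concentrator type with a capacity and a fixed charge, and all coefficients are nonnegative integers written in binary.

**Theorem 5.2.** *Let $\varphi,\varphi',\varphi''$ be pairwise. Minimizing $\varphi(x)+\varphi'(x')+\varphi''(x'')$ over all partitions $(x,x',x'')$ of the $m$-element set reduces to a fixed charge instance with $n=O(R^4)$, $B=O(R^42^m)$ and coefficients of $O(m+\log U)$ bits.*

*Consequently, suppose that all fixed charge instances can be solved in time $B^\alpha$ times a polynomial in the input length. Then, for every $\varepsilon>0$, Max-3-Cut on $m$ vertices with arbitrary integer edge weights can be solved in time $2^{(\alpha+\varepsilon)m}$ times a polynomial in the input length.*

**Proof.** If $x+x'+x''=2^m-1$, the three numbers have at least $m$ binary ones in total, with equality exactly for partitions. We add a large multiple of the number of ones to each function, which keeps it pairwise. It then suffices to minimize subject to $x+x'+x''=2^m-1$.

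*Construction.* Take the machine of each function. Add a stage $0$ and a last stage, each with a single move that does nothing. Let $P=O(R^2)$ bound the number of moves in a stage, and put $D=2^m$. Number the moves of each stage from $0$, in nondecreasing order of their coefficient $c$. Give move $\mu$ of stage $i$ the *code*
$$\kappa_i(\mu)=3P^2i+\begin{cases}\mu&\text{if $i$ is even},\\P\mu&\text{if $i$ is odd}.\end{cases}$$

Each machine becomes a path of zero-demand nodes ending at the root. The stages $i\ge1$ occur along the path in order, towards the root. Stage $i$ has one node with leaves attached, followed by $O(P^2)$ path edges. There is a leaf for each pair $(\mu,\mu')$ such that move $\mu'$ of stage $i$ may follow move $\mu$ of stage $i-1$. The *increment* of this leaf is $\kappa_i(\mu')-\kappa_{i-1}(\mu)$. Its demand is $D$ times its increment, plus the amount that $\mu'$ adds to the counter.

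Let $\kappa$ be the code of the last stage, which is the same for all three machines. The root has a free concentrator of capacity $B=3D\kappa+2^m-1$. Every other node has concentrator capacity equal to its own demand. Each leaf therefore homes either on itself or on the root, and in the latter case we call it *selected*. Every selection of total demand at most $B$ occurs in a plan.

Any cost that is linear in the selection can be imposed up to an additive constant. A positive coefficient becomes a fixed charge on the edge of the leaf, with existing capacity zero. A negative coefficient becomes a fixed charge on its concentrator.

*Forcing runs.* In one path, let $z_i$ be the sum of the increments of the selected leaves of stages up to $i$. Let $\xi_i\ge0$ be the sum of their counter additions. The path edges of stage $i$ carry $\ell_i=Dz_i+\xi_i$.

Put $\Psi_i(z)=z$ if $z$ is a code of stage $i$, and $\Psi_i(z)=z+1$ otherwise. This function is nondecreasing. For a large integer $\Omega$, impose the penalties
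$$\Omega\big(\Psi_i(\lfloor\ell_i/D\rfloor)-z_i\big)\quad\text{for all stages }i\ge1\text{ of all three paths},\qquad\text{and}\qquad\Omega(B-k_0).$$
The term $\Omega\Psi_i(\lfloor\ell_i/D\rfloor)$ is a nondecreasing step function of $\ell_i$. It is realized, up to a constant, by fixed charges on at most $B/D=O(P^2)$ edges. The other terms are linear in the selection.

All penalties are nonnegative multiples of $\Omega$. They vanish exactly when $k_0=B$, every $\xi_i<D$, and every $z_i$ is a code of stage $i$.

A difference of codes of consecutive stages lies strictly between $2P^2$ and $4P^2$, and it determines both moves. So if the penalties vanish, exactly one leaf is selected in each stage, and the selected leaves of each path describe a run. The condition $k_0=B$ says that the three final counters add up to $2^m-1$. Conversely, any three such runs give a selection without penalty.

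*Charging the runs.* Let $F(\mu)$ and $c(\mu)$ be the coefficients of move $\mu$ of stage $i$. Impose the cost
$$c(0)\ell_i+\sum_{\mu\ge1}\big(c(\mu)-c(\mu-1)\big)\max\{0,\ \ell_i-D\kappa_i(\mu)\}.$$
The first term is linear in the selection, and each other term is an edge cost of the form (2). If the run takes move $\mu$, this cost equals $c(\mu)\xi_i$ plus a constant depending only on $i$ and $\mu$. Charge $F(\mu)$ minus that constant to every leaf of stage $i$ whose second move is $\mu$.

A selection without penalty now costs as much as its three runs, up to a known constant. An $\Omega$ of $O(m+\log U)$ bits excludes all other selections. Proposition 5.1 gives the first assertion.

For Max-3-Cut, pad $m$ to a multiple of $t$ and minimize the total weight inside the three parts. Building and solving the instance takes $2^{\alpha m}R^{O(1)}$ times a polynomial in the input length, and the exponent of $R$ does not depend on $t$. Take $t$ large. □

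Thus a version of Theorem 4.3 without $|\Lambda|$ would solve these partition problems in time close to $2^m$ for large $t$. Enumeration takes $3^m$, and the general min-sum subset convolution algorithm of Stoian [15] takes $2.9987^m$ in expectation, up to polynomial factors. Theorem 5.2 is a reduction and not a lower bound. In view of recent progress on exponential-time problems [16], we do not claim that such an improvement is impossible.

## 6. Concluding remarks

For piecewise linear cable costs with polynomially many pieces and slope sums, the exponent of the concentrator capacity in LATNEP can be brought arbitrarily close to 1. The same holds for every recursion built from single entries by minima, convolutions and interval restrictions. We do not speed up a single convolution of arbitrary tables. The saving comes from using the recursion that produced them.

The result is asymptotic. The degree of the polynomial in $n$ grows like $1/\varepsilon$, so the bound improves on $O(nB^2)$ only when $B$ is large compared with $nq|\Lambda|$. We have not implemented the algorithm, and we claim no gain on the instances of [8].

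Two questions remain open. The first is whether step costs admit time $n^{O(1)}B^{1+o(1)}$ for bounded $q$, with a polynomial of fixed degree. The second is the true exponent of $B$ for unrestricted unit costs, to which Theorem 5.2 applies.
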